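# The algebraic degree and the Galois group of generic sum-of-ratios optimization in geometric applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the algebraic complexity of minimizing a sum of $q$th powers of $r$ linear ratios in $n<r$ variables. The ratios may share denominators, as they do in computer vision, and their coefficients are otherwise generic. We give one formula for the number $D$ of complex critical points, valid for every exponent, dimension and pattern of shared denominators. When $q\ge2$ and there are at least four ratios and two denominators, we prove that the Galois group is the full symmetric group $S_D$, even if the cameras are fixed and only the measurements vary. This includes a conjecture of Duff on least-squares triangulation. The counting method also yields the conjectured Euclidean distance degree of line triangulation from four or more generic cameras.

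**Key words:** Global optimization, sum-of-ratios optimization, algebraic degree, Galois group, multiple-view geometry.

## 1 Introduction

Many estimation problems in multiple-view geometry minimize the $L_q$ norm of a vector of linear ratios. Kuno and Masaki [15] treated them as one class, with arbitrary $q$, few variables and many ratios, and gave a branch-and-bound algorithm that converges to a global minimizer. For small instances there are also exact methods. Least-squares triangulation reduces to an equation of degree 6 for two views [12], and of degree 47 for three views [21]. This raises two questions about the whole class. What is the degree of the equation that defines the optimum? Can that equation be broken into easier ones?

The first question asks for the algebraic degree of the problem [17], called the Euclidean distance degree when $q=2$ [4]. Maxim, Rodriguez and Wang [16] proved by topological methods that it equals $\frac92N^3-\frac{21}2N^2+8N-4$ for least-squares triangulation from $N$ generic views. Further cases with $q=2$ and one or two variables were settled in [7, 13, 19], and Duff and Rydell [6] compiled conjectures for others. For general $q$, a formula in terms of polar classes holds under transversality assumptions [14]. For triangulation, however, the polar classes give only an upper bound, already when $q=2$ [10].

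The second question asks for the Galois group. Nistér, Hartley and Stewénius [18] used it to show that degree 6 is unavoidable for two views. Duff [5, Conjecture 3] conjectured that the group is the full symmetric group for any number of generic views.

The purpose of this paper is to answer both questions for generic members of the class. Suppose that there are $r>n$ ratios with $N$ denominators, the $i$th of which is shared by $h_i$ ratios. We prove that the sum of their $q$th powers has

$$D=D(n)=[t^n]\ (1-t)^{n+1}\prod_{i=1}^N\left(\theta^{h_i}+\frac{1+\theta+\cdots+\theta^{h_i-1}}{(1-t)^2}\right),\qquad \theta=\frac{(q-1)t}{1-t}, \tag{1}$$

complex critical points, where $[t^n]$ extracts the coefficient of $t^n$. If $q\ge2$, $N\ge2$ and $r\ge4$, the Galois group over the space of measurements is $S_D$. For typical rational data, an interior minimizer then has degree exactly $D$, and if $D\ge5$ no sequence of equations of lower degree produces it. For the classical sum of $r\ge\max\{4,n+1\}$ linear ratios, with all coefficients varying, the group is the symmetric group on $\binom{2r-2}{n}$ letters.

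In the next section, we define the problem and its critical points. In Section 3, we linearize the critical equations, prove (1), and apply the same device to the triangulation of lines. Section 4 determines the Galois group. Section 5 gives some numerical values and concludes the paper.

## 2 Sum-of-ratios optimization problem

We write a point of $\mathbb R^n$ as $x=(1,x_1,\dots,x_n)^\top$ and consider

$$\left|\begin{array}{ll}\text{minimize}&\displaystyle\sum_{i=1}^N\sum_{j=1}^{h_i}\left|\frac{c_{ij}x}{d_ix}-u_{ij}\right|^q\\[2mm] \text{subject to}&x\in P,\quad d_ix>0,\quad i=1,\dots,N,\end{array}\right. \tag{2}$$

where $c_{ij},d_i$ are row vectors of length $n+1$, $P$ is a polyhedron, and $n,q,h_i$ are positive integers. We assume throughout that

$$r=h_1+\cdots+h_N\ge n+1.$$

Let $C_i$ be the matrix with rows $c_{i1},\dots,c_{ih_i},d_i$, and let $\mathcal C$ be the space of all complex tuples $C=(C_1,\dots,C_N)$. We call the $C_i$ *cameras* and the $u_{ij}$ *measurements*. A property is *generic* if it holds outside a proper Zariski-closed set. Put

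$$y_{ij}(x)=\frac{c_{ij}x}{d_ix},\qquad f_i=\sum_{j=1}^{h_i}y_{ij}^q,\qquad F_C=\sum_{i=1}^Nf_i.$$

We write $y_i=(y_{ij})_j$ and $y=(y_i)_i$, and take powers of vectors entrywise. A *critical point* of $C$ is a point $x\in\mathbb P^n$ at which no denominator vanishes and $\mathrm dF_C=0$. It is *nondegenerate* if the Hessian is invertible.

Let $C^u$ be obtained by replacing each $c_{ij}$ with $c_{ij}-u_{ij}d_i$. For even $q$, the objective of (2) is $F_{C^u}$. For odd $q$, it has this form on each region of constant signs, after some numerators are negated.

Let $e_0,\dots,e_n$ be the unit vectors. If $d_ie_0\ne0$, then near $e_0$ we have

$$y_i(1,w)=y_i(e_0)+\frac{J_iw}{1+\delta_i^\top w},\qquad w\in\mathbb C^n. \tag{3}$$

The quantities $d_ie_0$, $y_i(e_0)$, $J_i$ and $\delta_i$ are independent coordinates for $C_i$. The $J_i$ stack into the $r\times n$ Jacobian $J$ of $y$, and $e_0$ is critical if and only if $J^\top y^{q-1}=0$. Define

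$$\mathcal E=\{(C,x)\mid x\text{ is a critical point of }C,\ y(x)\ne0\},$$

and let $\pi:\mathcal E\to\mathcal C$ be the projection.

**Proposition 2.1.** *The variety $\mathcal E$ is smooth and irreducible, and $\dim\mathcal E=\dim\mathcal C$. A generic $C$ has finitely many critical points. Each of them is nondegenerate, and the Jacobian of $y$ has rank $n$ there.*

*Proof.* The connected group $GL_{n+1}$ acts on $\mathcal E$ and is transitive on $\mathbb P^n$, so it suffices to examine $x=e_0$. For $y\ne0$, the equation $J^\top y^{q-1}=0$ imposes $n$ independent linear conditions on $J$. This proves the first assertion.

The equation confines the columns of $J$ to a hyperplane of dimension $r-1\ge n$. Hence $\operatorname{rank}J<n$ defines a proper closed subset of $\mathcal E$, which does not dominate $\mathcal C$. Since $r>n$, the numerators of a generic $C$ have no common zero, so the fiber of $\pi$ is its whole critical scheme. By generic smoothness, this fiber is finite and reduced. □

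We will also use the following observation:

$$\text{if the Jacobian at }x\text{ has rank }n\text{ and }y(x')=y(x),\text{ then }x'=x. \tag{4}$$

Indeed, both points lie in the kernel of the matrix with rows $c_{ij}-y_{ij}(x)d_i$, and this matrix has rank $n$.

### 2.1 Sum-of-ratios optimization in computer vision

**Triangulation:** Recovering a point of space from $N$ pinhole images is the case $n=3$, $h_i=2$ of (2); see [15]. A point on a known plane gives $n=2$, and one-dimensional images give $h_i=1$.

**Distance degree:** The closure $X_C\subset\mathbb C^r$ of the image of $y$ is the *affine multiview variety*. For $q\ge2$, its *$q$-norm distance degree* is the number of critical points of $\sum(y_{ij}-u_{ij})^q$ on its smooth part, for generic $u$ [4, 14].

For generic $C$, these points correspond bijectively to the critical points of $C^u$. To see this, note that $y$ is birational onto $X_C$ by (4). At a smooth point of $X_C$, or at a point $x$ where the Jacobian has rank $n$, the measurements that make the point critical form a set of dimension $r-n$. Together with Proposition 2.1, this shows that for generic $u$ the critical points on both sides lie in the open sets identified by $y$.

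## 3 Algebraic degree

The difficulty in counting critical points is that clearing denominators creates false solutions along the poles. Kuno and Masaki [15] linearize each ratio by its own Charnes–Cooper variables [3]. We do the same for the gradient of each term, with two auxiliary variables per denominator. The resulting system has no solutions at infinity, so a top Chern class counts its solutions, as in the study of likelihood equations in [2].

### 3.1 Linearization of the critical equations

Let $Z$ be a smooth projective variety of pure dimension $n$, with morphisms $Z\to\mathbb P^{h_i}$ for $i=1,\dots,N$. Denote the coordinates of $\mathbb P^{h_i}$ by $a_{i1},\dots,a_{ih_i},b_i$. They are sections of a line bundle $L_i$ on $Z$, and we put $\xi_i=c_1(L_i)$. Let

$$g_i=\sum_j(a_{ij}-u_{ij}b_i)^q,\qquad F=\sum_i\frac{g_i}{b_i^q},\qquad Z^\circ=\{b_1\cdots b_N\ne0\}.$$

We need the following transversality condition.

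**(T)** At every point of $Z$, the differentials $\mathrm db_i$ for those $i$ with $b_i=0$, together with the differentials $\mathrm dg_i$ for those $i$ with $b_i=g_i=0$, are linearly independent.

Changing $u$ changes $g_i$ by a multiple of $b_i$, so (T) does not depend on $u$.

**Proposition 3.1.** *Suppose that* (T) *holds and that $F$ has finitely many critical points on $Z^\circ$. Their number, counted with multiplicity, is*

$$\int_Z\frac{c(T^*Z)}{\prod_{i=1}^N(1-\xi_i)(1-q\xi_i)}. \tag{5}$$

*Proof.* Let $\widehat Z\to Z$ be the principal $(\mathbb C^*)^N$-bundle pulled back from $\prod_i(\mathbb C^{h_i+1}\setminus0)$. On $\widehat Z$, local sections of $L_i^k$ are functions homogeneous of degree $k$ in the $i$th factor. The invariant one-forms on $\widehat Z$ make up a vector bundle $\mathcal A$ on $Z$. Contraction with the $N$ Euler vector fields gives an exact sequence

$$0\to T^*Z\to\mathcal A\to\mathcal O^N\to0.$$

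Put $\mathcal V=\mathcal O\oplus\bigoplus_i(L_i^{-q}\oplus L_i^{-1})$, with fiber coordinates $(\lambda,\alpha_i,\beta_i)$, and consider the equations

$$\sum_i(\alpha_i\,\mathrm dg_i-q\beta_i\,\mathrm db_i)=0,\qquad \alpha_ib_i^q=\lambda,\quad i=1,\dots,N. \tag{6}$$

They define a section of $(\mathcal A\oplus\mathcal O^N)\otimes\mathcal O(1)$ on the bundle $\mathbb P(\mathcal V)$ of lines in $\mathcal V$. The rank of this vector bundle is $n+2N=\dim\mathbb P(\mathcal V)$. Contracting the first equation with the $i$th Euler field gives

$$\alpha_ig_i=\beta_ib_i. \tag{7}$$

Suppose that $\lambda=0$ at a solution. If $b_i\ne0$, then $\alpha_i=\beta_i=0$ by (6) and (7). If $b_i=0$ and $g_i\ne0$, then $\alpha_i=0$ by (7). The first equation of (6) is therefore a relation among the differentials listed in (T). Hence all $\alpha_i$ and $\beta_i$ vanish, which is impossible in $\mathbb P(\mathcal V)$.

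On the chart $\lambda=1$, equation (7) and the last $N$ equations of (6) say that each $b_i$ is invertible, $\alpha_i=b_i^{-q}$ and $\beta_i=g_ib_i^{-q-1}$. They cut out a copy of $Z^\circ$, on which the remaining equation is $\mathrm dF=0$. The zero scheme of the section is thus the critical scheme of $F$.

Its length is the top Chern number [8, Section 14.1], which is

$$\int_{\mathbb P(\mathcal V)}\sum_{k=0}^nc_{n-k}(T^*Z)\,c_1(\mathcal O(1))^{2N+k}=\int_Z\frac{c(T^*Z)}{c(\mathcal V)}.$$

The equality is the definition of the Segre classes of $\mathcal V$, and the right-hand side is (5). □

### 3.2 Number of critical points

The map $x\mapsto C_ix$ is undefined at the camera center, so we pass to

$$Z_C=\Big\{(x,v_1,\dots,v_N)\in\mathbb P^n\times\prod_i\mathbb P^{h_i}\ \Big|\ C_ix\in v_i\text{ for all }i\Big\},$$

where $v_i$ is regarded as a line in $\mathbb C^{h_i+1}$. This is the zero scheme of a section of $\bigoplus_iQ_i\otimes\mathcal O_{\mathbb P^n}(1)$, where $Q_i$ is the universal quotient bundle on $\mathbb P^{h_i}$. We take $u=0$, since measurements can be absorbed into $C$. The part of $Z_C^\circ$ where all $C_ix\ne0$ is the domain of $F_C$, and $F=F_C$ there.

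By the *$i$th scaling* we mean multiplication of $c_{i1},\dots,c_{ih_i}$ by a common nonzero scalar.

**Lemma 3.2.** *There are proper closed subsets $B_1,\dots,B_N$ of $\mathcal C$, with $B_i$ stable under the $i$th scaling, such that every $C\notin\bigcup_iB_i$ has the following properties:*

*(a) the scheme $Z_C$ is smooth of pure dimension $n$ and satisfies* (T)*;*

*(b) the numerators have no common zero;*

*(c) at every critical point of $F$ on $Z_C^\circ$, all $C_ix$ are nonzero.*

*Proof.* The family of all $Z_C$ is a vector bundle over $\mathbb P^n\times\prod_i\mathbb P^{h_i}$. For $I'\subset I$, the equations $b_i=0$ $(i\in I)$ and $g_i=0$ $(i\in I')$ are transversal on this base, because Fermat hypersurfaces are smooth. They are therefore transversal on the family, and generic smoothness gives (a) for generic $C$. Property (b) is generic as well. Both properties are preserved by all scalings, and we include in every $B_i$ the closure of the set where one of them fails.

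Now assume (a) and (b), and take a critical point for which $I=\{i\mid C_ix=0\}$ is nonempty. In affine coordinates $y_{ij}=a_{ij}/b_i$, the tangent space of $Z_C$ is given by

$$(c_{ij}-y_{ij}d_i)\dot x=(d_ix)\dot y_{ij}.$$

For $i\in I$, the variables $\dot y_{ij}$ are free. Criticality is then impossible if $q=1$, and forces $y_i=0$ if $q\ge2$. It also requires

$$\sum_{i\notin I}\mathrm df_i(x)\in\operatorname{span}\{c_{ij}\mid i\in I,\ 1\le j\le h_i\}. \tag{8}$$

By (b), we have $y_i\ne0$ for some $i\notin I$.

Fix $x$ and put $h_I=\sum_{i\in I}h_i$. The conditions $C_ix=0$ for $i\in I$ have codimension $h_I+|I|$ in $\mathcal C$. By (3), the left-hand side of (8) is a surjective linear function of the $J_i$ with $i\notin I$. So (8) adds codimension at least $n-h_I$, and the total exceeds $n$. As $x$ ranges over $\mathbb P^n$, the cameras satisfying these conditions therefore lie in a proper closed set. The conditions are preserved by the $i$th scaling for each $i\in I$, and we add the closure of this set of cameras to those $B_i$. □

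**Theorem 3.3.** *Let $q\ge1$ and $r\ge n+1$. If $C\notin\bigcup_iB_i$ has finitely many critical points, their number with multiplicity is the integer $D$ in* (1)*. In particular, a generic $C$ has exactly $D$ critical points, all nondegenerate.*

*Proof.* By Lemma 3.2 and Proposition 2.1, we only have to evaluate (5) on $Z_C$. Let $t$ be the hyperplane class of $\mathbb P^n$. The description of $Z_C$ as a zero scheme gives

$$[Z_C]=\prod_i\sum_{k=0}^{h_i}t^k\xi_i^{h_i-k},\qquad c(T^*Z_C)=(1-t)^{n+1}\prod_i\frac{(1-\xi_i)^{h_i+1}(1-t+\xi_i)}{(1-t)^{h_i+1}}.$$

We integrate over one factor $\mathbb P^h$ at a time. Write

$$m(\xi)=\frac{(1-\xi)^h}{1-q\xi}=\sum_{k\ge0}m_k\xi^k,$$

so that $m_k=q^{k-h}(q-1)^h$ for $k\ge h$. The factor contributes $(1-t)^{-h-1}$ times

$$\begin{aligned}\sum_{k=0}^ht^k\,[\xi^k]\big((1-t+\xi)m(\xi)\big)&=(1-t)m_ht^h+\sum_{k<h}m_kt^k\\&=(1-t)^{h+1}\theta^h+\frac{(1-t)^h(1-\theta^h)}{1-qt}.\end{aligned}$$

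Since $1-qt=(1-t)(1-\theta)$, this contribution is the corresponding factor of (1). □

### 3.3 Triangulation of lines

A line in space is a two-dimensional subspace $\Lambda\subset\mathbb C^4$. Its image under a $3\times4$ camera $C_i$ is the point $v_i\in\mathbb P^2$ with $v_i^\top C_i\Lambda=0$. The two affine coordinates of $v_i$ are linear ratios in the Plücker coordinates of $\Lambda$. The closure in $\mathbb C^{2N}$ of the set of all image tuples is the *affine line multiview variety* [1]. Proposition 3.1 gives the value of its Euclidean distance degree conjectured in [6, Section 7].

**Theorem 3.4.** *For $N\ge4$ generic cameras, the Euclidean distance degree of the affine line multiview variety is*

$$\tfrac{27}4N^4-27N^3+\tfrac{121}4N^2-13N+6.$$

*Proof.* Let $\mathbb G=\mathrm{Gr}(2,4)$, with tautological bundle $S$. Define $Z\subset\mathbb G\times(\mathbb P^2)^N$ by $v_i^\top C_i\Lambda=0$ for all $i$. It is the zero scheme of a section of $\bigoplus_iS^*\otimes L_i$. As in Lemma 3.2, the family of all such $Z$ is a vector bundle over $\mathbb G\times(\mathbb P^2)^N$. Hence a generic $Z$ is smooth of pure dimension 4 and satisfies (T). The family is irreducible, so the points of a generic $Z$ whose line contains no camera center are dense.

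The plane $v_i^\top C_i$ contains the $i$th center. Since the centers span $\mathbb P^3$, these planes never all coincide. Thus $\Lambda$ is their intersection and is a regular function of $(v_i)$. It follows that $Z^\circ$ is isomorphic to the affine line multiview variety. For $q=2$ and generic $u$, the critical points are finite in number and nondegenerate, by generic smoothness applied to the normal bundle.

Let $s_1,s_2$ be the Chern roots of $S^*$, and put $w_k=(1+s_k)^{-1}$. As $\dim Z$ is even, we may dualize all bundles in (5). We obtain $\int_{\mathbb G}c(T\mathbb G)\varphi^N$, where

$$\begin{aligned}\varphi&=[\xi^2]\ \frac{(1+\xi)^2}{1+2\xi}\prod_{k=1}^2\frac{s_k+\xi}{1+s_k+\xi}\\&=(1-w_1)(1-w_2)+w_1^2w_2^2-(1-w_1)w_2^3-(1-w_2)w_1^3.\end{aligned}$$

In Schubert classes, with $\sigma_1=s_1+s_2$ and $\sigma_{11}=s_1s_2$,

$$\varphi=1-3\sigma_1+4\sigma_2+7\sigma_{11}-11\sigma_{21},\qquad c(T\mathbb G)=1+4\sigma_1+7\sigma_1^2+12\sigma_{21}+6\sigma_{22}.$$

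The integrals of $c(T\mathbb G)(\varphi-1)^k$ for $k=0,\dots,4$ are $6,-3,-7,81,162$. The degree is therefore $6-3N-7\binom N2+81\binom N3+162\binom N4$, which is the stated polynomial. □

## 4 Galois group

We return to problem (2), and assume in this section that

$$N\ge2,\qquad r\ge\max\{4,n+1\},\qquad\text{and all }h_i=1\text{ if }q=1. \tag{9}$$

By Theorem 3.3, the map $\pi$ is a covering of degree $D$ over a dense Zariski-open set $U\subset\mathcal C$. Loops in $U$ permute the critical points and generate the monodromy group $G\subset S_D$. For fixed $C$, loops in $\{u\mid C^u\in U\}$ generate a subgroup $G_C$. These are the Galois groups of the critical equations over the respective function fields [11]. Following Harris [11], we show that $G$ is doubly transitive and contains a transposition. We then pass from $G$ to $G_C$.

### 4.1 Pairs of critical points

**Lemma 4.1.** *The variety $\mathcal E_2=\{(C,x,x')\mid(C,x),(C,x')\in\mathcal E,\ x\ne x'\}$ has at most one irreducible component.*

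*Proof.* Since $GL_{n+1}$ is connected and transitive on pairs of distinct points, it suffices to treat the fiber over $(e_0,e_1)$. Normalize $d_ie_0=1$. The first two columns of $C_i$ are then $(y_i;1)$ and $\rho_i(y_i';1)$, where $\rho_i\ne0$, $y=y(e_0)\ne0$ and $y'=y(e_1)\ne0$. For $l=2,\dots,n$, stack the columns $C_ie_l$ into a vector $z_l\in\mathbb C^{r+N}$.

Criticality along the line through the two points means

$$\sum_{i,j}\rho_i\,y_{ij}^{q-1}(y_{ij}'-y_{ij})=0,\qquad\sum_{i,j}\rho_i^{-1}(y_{ij}')^{q-1}(y_{ij}-y_{ij}')=0. \tag{10}$$

Criticality in the other directions means

$$\kappa^\top z_l=(\kappa')^\top z_l=0,\qquad l=2,\dots,n, \tag{11}$$

where the $i$th blocks of $\kappa$ and $\kappa'$ are

$$\Big(y_i^{q-1};\,-\sum_jy_{ij}^q\Big)\qquad\text{and}\qquad\rho_i^{-1}\Big((y_i')^{q-1};\,-\sum_j(y_{ij}')^q\Big).$$

We first show that the scheme $\Omega\subset(\mathbb C^*)^N\times\mathbb C^{2r}$ defined by (10) is irreducible. Suppose that a combination of the two equations, with coefficients $(\lambda,\mu)\ne0$, has zero differential at some point. Each binary form

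$$(Y'-Y)\big(\lambda\rho_iY^{q-1}-\mu\rho_i^{-1}(Y')^{q-1}\big)$$

then has zero gradient at $(y_{ij},y_{ij}')$.

Let $q\ge2$. If $\mu=0$, this forces $y=0$, and if $\lambda=0$, it forces $y'=0$. If $\lambda\mu\ne0$, the only possible repeated factor of the form is $Y'-Y$, so $y=y'$. For $q=1$ we get $\lambda\rho_i=\mu\rho_i^{-1}\ne0$, and differentiation in $\rho_i$ again gives $y=y'$.

Hence the equations are transversal outside a set of dimension $N+r$. Every component of $\Omega$ has dimension at least $N+2r-2\ge N+r+2$. So $\Omega$ is a complete intersection that is nonsingular in codimension one, and it is normal by Serre's criterion. It is connected, because scaling $(y,y')$ joins each of its points to $(\mathbb C^*)^N\times\{0\}$. Thus $\Omega$ is irreducible.

Every component of the fiber defined by (10) and (11) has dimension at least

$$M=N+2r-2+(n-1)(r+N-2).$$

The part where $\kappa,\kappa'$ are independent is a vector bundle over an open subset of $\Omega$. It remains to show that the other part has dimension less than $M$.

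On that part, $\kappa=\lambda\kappa'$ with $\lambda\ne0$. For $q\ge2$, choose $\tau_i$ with $\tau_i^{q-1}=\lambda/\rho_i$. Then $y_{ij}=\tau_i\zeta_{ij}y_{ij}'$ for some $(q-1)$th roots of unity $\zeta_{ij}$, and

$$\sum_j(\tau_i\zeta_{ij}-1)(y_{ij}')^q=0.$$

For fixed $\lambda$ and $\zeta$, the pair $(\tau_i,y_i')$ lies on a hypersurface of dimension $h_i$, and it determines $\rho_i$ and $y_i$. The possible triples $(\rho,y,y')$ thus form a set of dimension at most $r+1$. The same bound holds for $q=1$, where $\rho_i=\lambda$ and $y=y'$. Including the $z_l$, we obtain dimension at most

$$r+1+(n-1)(r+N-1)=M-(N+r-n-2)<M.$$

□

### 4.2 Collision of two critical points

In the next two lemmas, a dot denotes the derivative at $x$ along a tangent vector $v$.

**Lemma 4.2.** *There are $(C,x)\in\mathcal E$ and $v\ne0$ such that:*

*(a) the kernel of the Hessian of $F_C$ at $x$ is spanned by $v$, and the third derivative along $v$ is nonzero;*

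*(b) the Jacobian of $y$ at $x$ has rank $n$;*

*(c) all the numbers $y_{ij}$, $\dot y_{ij}$ and $\dot f_i$ are nonzero.*

*Proof.* We use (3), with $x=e_0$, all $y_{ij}=1$, and $v$ the first coordinate direction. Let $\dot y\ne0$ be a real vector whose entries sum to zero. Since $n\le r-1$, it is the first column of a real matrix $J$ of rank $n$ with zero column sums. Then $x$ is critical and (b) holds. If $\gamma_i$ is the gradient of $f_i$, the Hessian is

$$H=q(q-1)J^\top J-\sum_i(\gamma_i\delta_i^\top+\delta_i\gamma_i^\top).$$

Let $q\ge2$, and put

$$k_1=q\sum_j\dot y_{1j},\quad k_2=\binom q2\|\dot y_1\|^2,\quad k_2'=\binom q2\sum_{i\ge2}\|\dot y_i\|^2,\quad k_3=\binom q3\sum_{i,j}\dot y_{ij}^3.$$

Since $N\ge2$, a generic $\dot y$ satisfies (c). In particular $\gamma_1^\top v=k_1\ne0$. Set $\delta_i=0$ for $i\ge2$. The equation $Hv=0$ then has a unique solution $\delta_1$, and $\varepsilon=\delta_1^\top v$ equals $(k_2+k_2')/k_1$. The form $H$ is positive definite on $\gamma_1^\perp$, so its kernel is spanned by $v$.

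The coefficient of $s^3$ in $F_C(1,sv)$ is

$$k_3-2k_2\varepsilon+k_1\varepsilon^2=\frac{k_1k_3+(k_2')^2-k_2^2}{k_1}.$$

As $r\ge3$, there is a nonzero real vector with sum zero that is supported entirely inside, or entirely outside, the first block. At such a vector, $k_1=0$ and exactly one of $k_2,k_2'$ vanishes. The numerator is therefore not identically zero, and a generic $\dot y$ satisfies (a).

Let $q=1$, and let $E$ be the matrix with rows $\delta_i^\top$, so that $H=-J^\top E-E^\top J$. Take $\varepsilon=(1,2,\dots,r)^\top$ as the first column of $E$. Choose $\dot y$ with no zero entry, orthogonal to $(1,\dots,1)^\top$ and to $\varepsilon$, but not to $\varepsilon^2$. The $(1,1)$ entry of $J^\top E$ is zero, and its other columns can be prescribed freely. We can thus arrange $H=\operatorname{diag}(0,1,\dots,1)$. The cubic coefficient is $\sum_i\dot y_i\varepsilon_i^2\ne0$. □

To obtain a transposition, we must ensure that no other critical points collide at the same time. We show that the tangent hyperplane of the discriminant determines the point of collision, in the spirit of projective biduality [9].

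**Lemma 4.3.** *There is a small smooth piece $\Delta$ of a hypersurface in $\mathcal C$ such that, near almost every point of $\Delta$, a loop around $\Delta$ acts as a transposition. If $q\ge2$, then $\Delta$ is transversal to the curves $u_{11}\mapsto C^u$.*

*Proof.* The critical point of Lemma 4.2 has multiplicity two. Since $\mathcal E$ is smooth, $\pi$ has the form $(s,z)\mapsto(s^2,z)$ in suitable local coordinates there. Let $\Delta$ be the image of $\{s=0\}$, taken so small that (a)–(c) of that lemma hold throughout.

Let $(C,x)\in\mathcal E$, and let $v\ne0$ lie in the kernel of the Hessian $H$. Define a linear functional on $\mathcal C$ by

$$\nu_{x,v}(K)=\partial_v\partial_KF_C(x),$$

where $\partial_K$ differentiates with respect to $C$ in the direction $K$. It is nonzero by the proof of Proposition 2.1. The tangent vectors $(K,w)$ of $\mathcal E$ satisfy $Hw+\nabla\partial_KF_C=0$, so $\nu_{x,v}$ vanishes on the image of $\mathrm d\pi$. Along $\{s=0\}$, its kernel is therefore $T_C\Delta$.

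We record three of its values:

$$\begin{array}{ll}\text{moving }c_{ij}\text{ in the direction }c_{ij}:&q^2y_{ij}^{q-1}\dot y_{ij},\\ \text{moving }c_{ij}\text{ in the direction }d_i\ \ (q\ge2):&q(q-1)y_{ij}^{q-2}\dot y_{ij},\\ \text{moving }d_i\text{ in the direction }c_{i1}\ \ (q=1):&-2y_{i1}\dot y_{i1}.\end{array} \tag{12}$$

The second value is nonzero, which gives the last assertion. Summing the first over $j$ gives $q\dot f_i\ne0$, so $\Delta$ is also transversal to the $i$th scaling. If $B_i$ contained an open piece of $\Delta$, it would then contain an open subset of $\mathcal C$. Hence almost every $C\in\Delta$ lies outside $\bigcup_iB_i$.

Next, apply Sard's theorem to the smooth strata of $\pi^{-1}(\Delta)$, mapped to $\Delta$. For almost every $C\in\Delta$, the image of $\mathrm d\pi$ contains $T_C\Delta$ at every point above $C$. Fix such a $C$ outside $\bigcup_iB_i$, and let $x$ be its critical point on $\{s=0\}$.

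Let $x'$ be any degenerate critical point of $C$, with kernel vector $v'$. By Lemma 3.2(b), $(C,x')\in\mathcal E$. The functional $\nu_{x',v'}$ vanishes on $T_C\Delta$, so it is a nonzero multiple of $\nu_{x,v}$. But quotients of the values (12) recover every $y_{ij}$. Thus $y(x')=y(x)$, and $x'=x$ by (4).

All other critical points of $C$ are therefore nondegenerate, and by Theorem 3.3 there are $D-2$ of them. They extend holomorphically to a neighborhood of $C$. Together with the two branches near $x$, they account for all $D$ critical points over nearby points of $U$. A small loop around $\Delta$ exchanges the two branches and fixes the rest. □

### 4.3 Full symmetry and exact solvability

**Theorem 4.4.** *Under assumption* (9)*, we have $G=S_D$. If moreover $q\ge2$, then $G_C=S_D$ for generic $C$.*

*Proof.* By Lemma 4.3, $D\ge2$ and $G$ contains a transposition. By Lemma 4.1, the covering of $U$ by ordered pairs of distinct critical points is connected, so $G$ is doubly transitive. It therefore contains all transpositions, and $G=S_D$.

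Let $q\ge2$ and $\widehat U=\{(C,u)\mid C^u\in U\}$. The substitution $(C,u)\mapsto(C^u,u)$ identifies $\widehat U$ with $U\times\mathbb C^r$. The monodromy group over $\widehat U$, and over each of its dense Zariski-open subsets, is thus $S_D$.

A dominant morphism of complex varieties is a topological fiber bundle over some dense Zariski-open subset of its target [22, Corollary 5.1]. Let $V\subset\mathcal C$ be such a subset for the projection $(C,u)\mapsto C$ on $\widehat U$. The fundamental group of a fiber has normal image in that of the total space. Hence $G_C$ is one and the same normal subgroup of $S_D$ for all $C\in V$. This remains true on $V'=\{C^u\mid C\in V,\ u\in\mathbb C^r\}$, because translation does not change $G_C$.

The complement of $V'$ is a proper closed set stable under translations. By the transversality in Lemma 4.3, almost every point $C$ of $\Delta$ belongs to $V'$. A small circle in the variable $u_{11}$ is a loop around $\Delta$, and a slight perturbation in $u$ places it inside $\{u\mid C^u\in U\}$. The normal subgroup therefore contains a transposition, and so it equals $S_D$. □

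By Section 2.1, the case $n=3$, $h_i=2$, $q=2$ is Duff's conjecture, for every $N\ge2$.

We now turn to individual rational instances. Hilbert's irreducibility theorem states that a separable polynomial over $\mathbb Q(u)$ keeps its Galois group under specialization, for all $u\in\mathbb Q^r$ outside a *thin* set. Finite unions of thin sets are thin. The complement of a thin set is dense in $\mathbb R^r$ and has density one in $\mathbb Z^r$ [20, Chapter 3].

**Corollary 4.5.** *Assume* (9) *and $q\ge2$. Let $P$ be a rational polyhedron, and let $C$ be rational and generic. For all $u\in\mathbb Q^r$ outside a thin set, the following holds. If a local minimizer $x^*$ of* (2) *lies in the relative interior of a face of $P$ of dimension $k\ge1$, then:*

*(a) the field $\mathbb Q(x^*)$ has degree $D(k)$, is generated by the objective value at $x^*$, and has a normal closure with Galois group $S_{D(k)}$;*

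*(b) if $D(k)\ge5$, neither $x^*$ nor its objective value can be obtained from the data by arithmetic operations, radicals, and roots of polynomials of degree less than $D(k)$.*

*Proof.* The restriction of a generic $C$ to the span of a face is generic, and there are finitely many faces. We may therefore assume $k=n$. The objective is continuously differentiable, so $x^*$ is a critical point of $C^u$ after some numerators are negated, and the objective value is the critical value. There are finitely many sign patterns, and we treat each separately.

A generic member of $\mathcal C$ has distinct critical values. Indeed, near the collision in Lemma 4.3, eliminating the nondegenerate variables leaves a function of one variable. Its derivative is a nonvanishing function times $(s-s_1)(s-s_2)$, so its two critical values differ by a nonzero multiple of $(s_2-s_1)^3$. Thus $F_C(x)\ne F_C(x')$ on a dense open subset of the irreducible variety $\mathcal E_2$, and the complement does not dominate $\mathcal C$.

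The monic polynomial whose roots are the critical values of $C^u$ has coefficients in $\mathbb Q(u)$. By Theorem 4.4, its Galois group is $S_D$ over $\mathbb C(u)$, and hence over $\mathbb Q(u)$. Outside a thin set, the value at $x^*$ therefore has degree $D$ and Galois group $S_D$. This value lies in $\mathbb Q(x^*)$. The degree of that field is at most $D$, since all conjugates of $x^*$ are critical points. This proves (a).

The operations in (b) produce a tower of fields. Every composition factor of the Galois group of its normal closure is cyclic or has order at most $(D-1)!$. The alternating group $A_D$ is simple, noncyclic and of larger order, so it cannot occur. □

The case $k=n$ occurs at arbitrarily small noise. Suppose that $P$ is a polytope on which the denominators are positive, and let $\bar x$ be an interior point where the Jacobian has rank $n$. For $u=y(\bar x)$, the objective vanishes only at $\bar x$, by (4). By compactness, every global minimizer is interior for all nearby $u$.

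## 5 Numerical values

For triangulation, where $n=3$ and $h_i=2$, each factor of (1) is $1+(q+1)t+(q^2+q+1)t^2+2q(q+1)t^3+\cdots$. Hence

$$D=(q+1)^3\binom N3+2(q+1)(q^2-q-1)\binom N2-2(q^2-2q-1)N-4.$$

For $q=2$ this recovers the theorem of [16]. Table 1 evaluates the formula, and its first row agrees with the computations in [21].

Table 1: Algebraic degree of $L_q$ triangulation from $N$ generic views.

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $q=2$ | 6 | 47 | 148 | 336 | 638 |
| $q=3$ | 28 | 168 | 476 | 1,016 | 1,852 |
| $q=4$ | 78 | 409 | 1,100 | 2,276 | 4,062 |

By Corollary 4.5, no entry can be lowered by splitting the problem into smaller equations. In particular, the degree 47 of the three-view solver in [21] is optimal. The largest instances in [15] imitate least-squares triangulation from 600 images, for which $D=968{,}224{,}796$. In general, when $n$, $q$ and a common value of the $h_i$ are fixed, $D$ is a polynomial in $N$ with leading term $(q+1)^nN^n/n!$. For $q=1$, formula (1) reduces to $\binom{2N-2}{n}$.

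Some lower bound on $r$ is needed in Theorem 4.4. With the two ratios $x$ and $c/x$, the critical equation is $(x-u_1)^{q-1}=cx^{-2}(c/x-u_2)^{q-1}$, which factors over $\mathbb C$ as a difference of squares when $q$ is odd.

Our results require generic coefficients, so they do not cover the structured ratios of camera resectioning or homography estimation. They also concern exact solutions only, and place no limit on methods such as that of [15], which approach the optimum within a tolerance.
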